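# A Minibatch Singular-Value Penalty Induces the Rank Collapse It Was Designed to Prevent

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar et al. (2021) observed that the features of deep Q-networks lose rank, and proposed to counter this by penalizing $\sigma_{\max}^2-\sigma_{\min}^2$ of the feature matrix of each minibatch. We ask which features this penalty prefers, and show that at ordinary batch sizes it prefers features of rank one. Let the batch size $B$ be at most the feature dimension $d$. Under a condition on the distribution of Q-values alone, the fully collapsed features are the unique minimizer among all features that produce the same Q-function through the same last layer. For deep linear networks with Gaussian inputs we also analyze training. Without the penalty, orthogonally initialized features keep nearly full effective rank under any targets that keep the values moderate. With the penalty, at any positive weight, the effective rank falls to at most the number of outputs, provided the values neither vanish nor diverge. The effect persists up to a sharp critical batch size, which is $(4+o(1))d$.

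## 1 Introduction

Value networks trained by bootstrapping often end up using few of their feature directions. Kumar et al. (2021) named this *implicit under-parameterization* and proposed a remedy: add to the temporal difference (TD) error the gap between the largest and smallest squared singular values of the features. The remedy improved performance on Atari, and it is now listed among the standard ways of preserving rank (Klein et al., 2024).

Its rationale is that the gap vanishes when all singular values are equal. This reasoning applies to the feature matrix of the whole dataset. The penalty, however, is computed on a minibatch, and the reported Atari configuration has batches of 32 and features of dimension 512. It is natural to regard the minibatch penalty as a noisy version of the full one, with a weaker preference for high rank.

We show that the preference is reversed. Features that the Q-function does not use raise the largest singular value of a small batch more than they raise the smallest. The penalty therefore removes them, and the TD error, which does not depend on them, offers no resistance.

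We establish three results.

1. For arbitrary data distributions and feature maps, rank-one features uniquely minimize the penalty, given the last layer and a sufficiently regular Q-function (Theorem 4.1).
2. For Gaussian features, this preference ends at an exactly characterized batch size, asymptotic to $4d$. We find the optimal spectrum beyond it (Theorem 4.2).
3. In the deep linear model that Kumar et al. use to explain rank collapse, taken with Gaussian inputs, the penalty drives training to collapse (Theorem 4.3). Fitted Q-iteration can reach the same value function with and without the penalty, at rank one in the first case and nearly full rank in the second (Theorem 4.4).

## 2 Preliminaries

Let $x\sim\mu$ be an input drawn from the replay data. A Q-network has features $\phi\in L^2(\mu;\mathbb R^d)$ and a last layer, or *head*, $w\neq0$, with $Q=w^\top\phi$. The singular values $\sigma_1\ge\dots\ge\sigma_d$ of $\phi$ are the square roots of the eigenvalues of $\Sigma=\mathbb E[\phi\phi^\top]$. For $\delta\in(0,1)$, the effective rank is

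$$\operatorname{srank}_\delta(\phi)=\min\Big\{k:\ \sum_{i\le k}\sigma_i\ge(1-\delta)\sum_{i\le d}\sigma_i\Big\}.$$

Fitted Q-iteration (FQI) repeatedly freezes Bellman targets computed from the current network and trains on the squared error to them for a time $T$.

**The penalty.** Let $\Phi_B\in\mathbb R^{B\times d}$ have rows $\phi(x_1),\dots,\phi(x_B)$, for $B\geq 2$ independent samples. We write $\sigma_{\min}$ for the $\min(B,d)$-th singular value, the last one that an SVD routine returns. Penalizing each minibatch with weight $\alpha$ adds $\alpha\mathcal L_B$ to the expected objective, where

$$\mathcal L_B(\phi)=\mathbb E\big[\sigma^2_{\max}(\Phi_B)-\sigma^2_{\min}(\Phi_B)\big].$$

The full-data counterpart is $\lambda_{\max}(\Sigma)-\lambda_{\min}(\Sigma)$. Unmarked matrix norms are Frobenius norms.

## 3 Penalty-Induced Under-Parameterization in Deep Q-Learning

The TD error depends only on $Q$. To see what the penalty contributes, we therefore compare features that produce the same $Q$ through the same head.

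**Definition 1.** Put $n=w/|w|$ and $q=Q/|w|$, and write $\phi=qn+\xi$ with $\xi\perp n$. We call $\xi$ the *spare features* and $\phi^0=qn$ the *collapsed features*.

The collapsed features have rank one, and $\mathcal L_B(\phi^0)=B\,\mathbb Eq^2$. The full-data penalty rewards spare features: it drops to zero when $\xi$ completes $q$ to an orthogonal system of $d$ functions of equal norm.

### 3.1 Understanding the Effect of Minibatching

**Why does a minibatch not reward spare features?** For $B\le d$, the penalty is the spread $\lambda_{\max}-\lambda_{\min}$ of the Gram matrix $G=\Phi_B\Phi_B^\top$. The spread is convex, and adding a multiple of the identity does not change it.

**Proposition 3.1.** *Let $B\le d$, and let $\eta\in L^2(\mu;\mathbb R^d)$ have mean zero and be independent of $\phi$. Then $\mathcal L_B(\phi+\eta)\ge\mathcal L_B(\phi)$.*

Indeed, given $\Phi_B$, the Gram matrix of $\phi+\eta$ has mean $G+\mathbb E|\eta|^2I$, and Jensen's inequality applies. For Gaussian features, raising even the *smallest* singular value can thus never lower the penalty.

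**Is this enough to force collapse?** Learned spare features are not independent of $Q$. They could lower the spread by being large where $|Q|$ is small. Training also moves the head, and bootstrapping minimizes no fixed objective. Finally, the argument says nothing about $B>d$. The next section addresses these three gaps.

## 4 Theoretical Analysis of Penalty-Induced Under-Parameterization

### 4.1 Analysis with Arbitrary Feature Maps

Here we place no restriction on the data or the spare features. The only assumption is that the magnitude of $Q$ is not too unevenly distributed.

**Definition 2.** Let $\rho$ be the quantile function of $|Q|$ under $\mu$, and let $\kappa\geq 1$ be an integer. We call $Q$ *$\kappa$-regular* if $0<\mathbb EQ^4<\infty$ and

$$\int_0^p\rho^4\ \ge\ p^\kappa\int_0^1\rho^4\qquad\text{for all }p\in[0,1].$$

Values distributed uniformly on an interval in $[0,\infty)$, or on one symmetric about zero, are 5-regular. Any nonzero $Q$ with $\sup|Q|\le2\inf|Q|$ is 16-regular. With $B=32$ and $d=512$, the next theorem covers all these cases.

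> **Theorem 4.1.** *Let $Q$ be $\kappa$-regular and $\max(3,2\kappa)\le B\le d$. For any spare features $\xi\ne0$, the map $\tau\mapsto\mathcal L_B(\phi^0+\tau\xi)$ is strictly increasing on $[0,\infty)$. In particular, $\phi^0$ is the unique minimizer of $\mathcal L_B$ subject to $w^\top\phi=Q$. If also $B\ge4\kappa$ and $0<Q_-\le|Q|\le Q_+$, then*
> $$\mathcal L_B(\phi)\ \ge\ \mathcal L_B(\phi^0)+\frac{Q_-^2}{(d-1)Q_+^2}\,\mathbb E|\xi|^2 .$$

**Proof strategy.** We show that $\xi$ raises the expected top eigenvalue of $G$ by at least $\int|\xi|^2d\nu$, for a certain reweighting $\nu$ of the data. To bound the bottom eigenvalue, we combine two samples so that their Q-values cancel. Regularity makes the best pair in the batch at least as good as a pair drawn from a distribution tailored to $\nu$. This bounds the expected bottom eigenvalue by the same integral. Appendix A gives the proof and shows that the condition on $Q$ cannot simply be dropped.

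Since $\mathcal L_B(\phi^0)=B\,\mathbb EQ^2/|w|^2$, the minimizers also have rank one if the head may vary in a ball. When $Q>0$, one of these minimizers is nonnegative. Restricting to nonnegative features, as a rectifier does, then leaves the conclusion unchanged.

When the last feature layer is linear, the theorem also controls local minima and training.

**Corollary 4.1.1.** *Let $\phi=Mh(x)$, where $M$ is a matrix and $h$ is any network with square-integrable output. Consider a loss that depends only on $Q$, plus $\alpha\mathcal L_B$ with $\alpha>0$.*

*(a) If $\max(3,2\kappa)\le B\le d$, every local minimizer over $M$ with $\kappa$-regular $Q$ has features of rank one.*

*(b) Let $4\kappa\le B\le d$. Fix the head, train $M$ by gradient flow, and let $h$ and the targets vary arbitrarily. If $Q$ stays $\kappa$-regular with $0<Q_-\le|Q|\le Q_+$, then the total time during which $\operatorname{srank}_\delta(\phi)>1$ is finite.*

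### 4.2 Analysis with Deep Linear Networks under Gradient Flow

We now train every layer, allow several outputs, and remove the restriction $B\le d$.

**Notation and assumptions.** Let $x\sim\mathcal N(0,I_d)$ and $\phi(x)=Wx$, where $W=W_L\cdots W_1$ is a product of $L\ge1$ square matrices. The head $H\in\mathbb R^{d\times A}$ has one column for each of $A$ outputs, so that $Q(x)=V^\top x$ with $V=W^\top H$. Thus $\|V\|^2=\mathbb E|Q|^2$. We assume $\min(B,d)\ge A+2$.

As in Kumar et al. (2021), the hidden layers start balanced, meaning $W_{j+1}^\top W_{j+1}=W_jW_j^\top$ for $j<L$, and the head is unconstrained. Write $F(W)=\mathcal L_B(\phi)$, which is continuously differentiable (Lemma B.1). Gradient flow is

$$\dot H=Wg,\qquad \dot W_j=W_{>j}^\top\big(Hg^\top-\alpha\nabla F(W)\big)W_{<j}^\top ,\tag{1}$$

where $W=W_{>j}W_jW_{<j}$ and $-g(t)$ is the gradient of the current TD loss with respect to $V$. We allow *any* locally bounded measurable $g$. This covers evaluation and control, with any target-update schedule. Our statements hold for every solution of (1).

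**The critical batch size.** Let $\Gamma$ be a $(B-A)\times(d-A)$ standard Gaussian matrix, and define

$$c=1-\frac{\mathbb E\,\sigma^2_{\min}(\Gamma)}{d-A}.$$

Informally, the first term is what a unit of spare variance adds to $\sigma^2_{\max}$. The second is the most that it can add to $\sigma^2_{\min}$.

**Proposition 4.1.** *There is an integer $B^*\in[d,4d)$ such that $c>0$ exactly when $B\le B^*$, and $c<0$ when $B\ge B^*+2$. For fixed $A$, $B^*/d\to4$ as $d\to\infty$.*

> **Theorem 4.2.** *Let $A=1$. Fix a head $w\neq0$ and a vector $v\ne0$, and minimize $F(W)$ subject to $W^\top w=v$.*
>
> *(a) If $c>0$, the only minimizer gives the collapsed features.*
>
> *(b) If $c<0$, there is a number $\theta^*>0$ such that every minimizer has $\Sigma\propto nn^\top+\theta^*(I-nn^\top)$. If $d\to\infty$ and $B/d\to\beta\in(4,\infty)$, then*
> $$\theta^*\to\frac{\sqrt\beta-2}{\sqrt\beta-1},\qquad \frac{\operatorname{srank}_\delta(\phi)}{d}\to1-\delta .$$

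The preferred effective rank therefore jumps from $1$ to about $(1-\delta)d$ at $B\approx4d$. A batch large enough to have full column rank is not sufficient.

**Training without the penalty.** A known conservation law (Arora et al., 2018; Du et al., 2018) supplies the baseline.

**Proposition 4.2.** *Let $\alpha=0$, with orthogonal $W_j(0)$ and $H(0)=0$. For every $g$ and all $t$,*

$$\operatorname{srank}_\delta(\phi_t)\ \ge\ (1-\delta)d-\delta\sqrt{AL}\,\|V(t)\| .$$

For example, take $d=512$, $L=4$, $A=1$, $\delta=0.01$ and $\|V\|\le100$. Then the effective rank never falls below 505. The compounding rank drop derived by Kumar et al. concerns a surrogate objective with an explicit rank term, rather than the flow (1).

**Training with the penalty.** The penalty breaks the conservation law in a definite direction.

> **Theorem 4.3.** *Let $\alpha>0$, and suppose that $\|V(t)\|\le Q_+$ for all $t\geq0$.*
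>
> *(a) If $c>0$, then for every balanced initialization and every $g$,*
> $$\frac{\sigma^2_{A+1}(t)}{\sigma_1^2(t)}\le\frac{K}{\|V(t)\|^2}\cdot\begin{cases}(1+\alpha t)\,e^{-4c\alpha t},&L=1,\\ (1+\alpha t)^{-1/(L-1)},&L\ge2,\end{cases}$$
> *whenever $V(t)\neq0$, with $K$ independent of $\alpha$, $t$ and $g$. Hence, if $\liminf_t\|V(t)\|>0$, then $\operatorname{srank}_\delta(\phi_t)\le A$ for all large $t$.*
>
> *(b) The threshold is sharp. Let $A=1$, $c<0$ and $W_j(0)=I$. Let $H(0)$ and all $g(t)$ be multiples of $e_1$, and suppose $\|V(t)\|\ge Q_->0$. Then at all times $\Sigma\propto\operatorname{diag}(1,\theta,\dots,\theta)$ with $\theta\ge\min(1,\theta^*)\,Q_-^2/Q_+^2$.*

**Proof strategy.** The TD gradient does not change the matrix $W_LW_L^\top-HH^\top$. The sum of its top $d-A$ eigenvalues controls all but $A$ singular values of the features. We show that when $c>0$ the penalty drives this sum to zero, however the targets and the head move.

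The conditions on $V$ can be verified for FQI. Let $\mathcal B(V)$ be the least-squares coefficients of the Bellman targets generated by $V$. FQI uses $g(t)=\mathcal B(V(kT))-V(t)$ for $t\in[kT,(k+1)T)$.

> **Theorem 4.4.** *Suppose $\mathcal B$ is a $\gamma$-contraction, $\gamma<1$, whose fixed point $V^*$ has rank $A$. Let $c>0$, with orthogonal $W_j(0)$ and $H(0)=0$. For every sufficiently large $T$ there is $\alpha_0>0$ such that $V(t)\to V^*$ for all $\alpha\in[0,\alpha_0]$. For $\alpha=0$ the bound of Proposition 4.2 holds at all times. For every $\alpha\in(0,\alpha_0]$, $\operatorname{srank}_\delta(\phi_t)\le A$ for all large $t$.*

This covers on-policy evaluation of any Markov chain with stationary law $\mathcal N(0,I_d)$ and a square-integrable reward satisfying $\mathbb E[xR]\ne0$. There $\mathcal B(V)=\mathbb E[xR]+\gamma\,\mathbb E[xx'^\top]V$, and $\|\mathbb E[xx'^\top]\|_{\rm op}\le1$ by Cauchy–Schwarz. All proofs for this subsection are in Appendix B.

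## 5 Mitigating Penalty-Induced Under-Parameterization

**Does another measure of spread help?** The proof of Proposition 3.1 applies to every convex function of $G$ that is invariant under adding multiples of the identity. For $B\le d$, replacing the gap by the variance of the squared singular values therefore still gives no reward to independent spare features.

**Does a larger batch help?** For Gaussian features it does, but only beyond about $4d$, which is roughly 2000 samples for $d=512$. Even at $B=9d$, each spare direction asymptotically receives only half the variance of the direction in use.

**Can a small batch express the intended preference?** It can, if each sample is compared only with the others. With $\phi_i=\phi(x_i)$, independence gives

$$\mathbb E\,\frac1{B(B-1)}\sum_{i\ne j}\Big(\langle\phi_i,\phi_j\rangle^2-\frac{|\phi_i|^2|\phi_j|^2}{d}\Big)=\Big\|\Sigma-\frac{\operatorname{tr}\Sigma}{d}I\Big\|^2$$

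for every $B\ge2$. This expectation vanishes exactly for isotropic features. Estimators of this kind are standard in sphericity testing (Chen et al., 2010), and a similar one is used by Wu et al. (2019).

## 6 Related Work

The closest work is that of Kumar et al. (2021), who introduced the penalty and the deep linear model used here. They evaluated the penalty empirically. Kumar et al. (2022) and He et al. (2024) proposed other feature regularizers. Gulcehre et al. (2022) found experimentally that bootstrapping alone does not explain rank collapse, and Hussing et al. (2024) linked collapse to value divergence. Both findings are consistent with Proposition 4.2. On the theoretical side, Lyle et al. (2022) show that features vanish in a model with zero reward, and Tang & Munos (2023) prove non-collapse under two-timescale TD dynamics. We know of no earlier analysis of the minimizers or the dynamics of the singular-value penalty.

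Minibatch objectives can have the wrong minimizers, as Bellemare et al. (2017) showed for the Wasserstein loss. For covariance regularizers, Dai et al. (2026) discuss small-batch bias, and Das & Chaudhari (2026) observe that a finite batch can hide anisotropy. A recent preprint (arXiv:2612.35753) gives sufficient batch sizes for spectral estimation and shows that the bias of a spectral slope can have either sign. For the present penalty we go beyond bias, to an exact reversal of the optimum, its threshold, and collapse during training.

Our analysis of training builds on the use of layer imbalance in linear networks (Min et al., 2021) and on the breaking of conservation laws by regularizers (Kunin et al., 2021). The set inequality in Lemma A.1 is the feasibility condition for symmetric auctions of Border (1991).

## 7 Discussion

In the settings we analyzed, computing the singular-value penalty on a small batch turns a preference for equal singular values into a preference for minimal rank. In the deep linear model, this produces a collapse that bootstrapping alone does not.

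Our results do not contradict the rank increases that Kumar et al. measured on most Atari games. Those runs used rectified features, Adam, and finitely many updates. Our results on training concern the long-time behavior of the expected gradient flow with a linear feature layer. For rectified features we have only a statement about global minimizers. That statement does show that, for positive regular Q-functions, high rank is not what the penalty is optimizing. Whether the observed gains come from a transient, from control of the feature norm, or from optimizer noise remains open.

# Appendices

## A Proofs for Section 4.1

**Definitions.** Let $r=q^2$. Regularity implies $r>0$ almost surely. A subscript $i$ denotes evaluation at $x_i$. Put $\mathbf q=(q_i)_{i\le B}$ and $\Xi_{ij}=\langle\xi_i,\xi_j\rangle$, so that $G=\mathbf q\mathbf q^\top+\Xi$.

We use one elementary fact. If $a$ and $b$ are probability densities on $(0,1)$ and $a/b$ is nonincreasing, then $a-b$ changes sign at most once, from positive to negative. Hence

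$$\int_0^pa\ge\int_0^pb\qquad\text{for all }p.\tag{A.1}$$

**Lemma A.1 (Selection from a batch).** *Let $Q$ be $\kappa$-regular. For $l=1,\dots,m$, let $\pi_l=f_l(r)\mu$ be a probability measure, with $f_l$ nondecreasing and $f_l(r)/r^2$ nonincreasing. Let $x^l_i\sim\mu$, for $l\le m$ and $i\le\kappa$, be independent. Then for every measurable $h\ge0$,*

$$\mathbb E\min_{i_1,\dots,i_m}h(x^1_{i_1},\dots,x^m_{i_m})\le\int h\,d\pi_1\cdots d\pi_m .$$

*Proof.* Let $E$ be a set with $\mu(E)=p$. The quantile function of $f_l(r)$ is $f_l(\rho^2/|w|^2)$. By (A.1) and regularity,

$$\pi_l(E)\ge\int_0^pf_l(\rho^2/|w|^2)\ge\frac{\int_0^p\rho^4}{\int_0^1\rho^4}\ge\mu(E)^\kappa .$$

For $m=1$ this gives

$$\mathbb E\min_ih(x_i)=\int_0^\infty\mu(h>s)^\kappa ds\le\int_0^\infty\pi_1(h>s)\,ds=\int h\,d\pi_1.$$

For general $m$, condition on groups $2,\dots,m$ and apply this case to the minimum of $h$ over those groups. Then use Tonelli's theorem and induction. ∎

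### A.1 Proof of Theorem 4.1

Define

$$f(s)=B\,\mathbb E\frac{s}{s+r_2+\dots+r_B},\qquad \nu=f(r)\mu,\qquad \bar r=\int r\,d\nu,\qquad \nu'=\frac r{\bar r}\,\nu .$$

By exchangeability $\nu$ is a probability measure, and hence so is $\nu'$. The function $f\le B$ is nondecreasing and $f(s)/s$ is nonincreasing. Both measures therefore satisfy the hypothesis of Lemma A.1.

**Step 1: the largest eigenvalue.** Testing $G$ on $\mathbf q/|\mathbf q|$ gives

$$\mathbb E\lambda_{\max}(G)\ge B\,\mathbb Er+\int|\xi|^2d\nu+B(B-1)\,\mathbb E\frac{q_1q_2\langle\xi_1,\xi_2\rangle}{|\mathbf q|^2}.$$

The last expectation converges absolutely, because $|q_1q_2|\le|\mathbf q|^2$. Substituting $|\mathbf q|^{-2}=\int_0^\infty e^{-s|\mathbf q|^2}ds$ shows that it equals

$$\int_0^\infty(\mathbb Ee^{-sr})^{B-2}\,\big|\mathbb E[q\,\xi\,e^{-sr}]\big|^2ds\ \ge0 .$$

Thus

$$\mathbb E\lambda_{\max}(G)\ge B\,\mathbb Er+\int|\xi|^2d\nu.\tag{A.2}$$

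**Step 2: the smallest eigenvalue.** For $i\ne j$, the unit vector $z_{ij}=(q_je_i-q_ie_j)/\sqrt{r_i+r_j}$ satisfies $\Phi_B^\top z_{ij}=\zeta(x_i,x_j)$, where

$$\zeta(x,y)=\frac{q(y)\xi(x)-q(x)\xi(y)}{\sqrt{r(x)+r(y)}} .$$

So $\lambda_{\min}(G)\le|\zeta(x_i,x_j)|^2$ for all $i\ne j$. Applying Lemma A.1 to two disjoint groups of $\kappa$ samples gives $\mathbb E\lambda_{\min}(G)\le\iint|\zeta|^2d\nu\,d\nu'$. Since $|\zeta|^2$ is symmetric in its arguments,

$$\iint|\zeta|^2d\nu\,d\nu'=\iint\frac{r(x)+r(y)}{2\bar r}|\zeta|^2d\nu\,d\nu=\int|\xi|^2d\nu-\frac{\big|\int q\,\xi\,d\nu\big|^2}{\bar r}\le\int|\xi|^2d\nu.\tag{A.3}$$

Together with (A.2), this proves $\mathcal L_B(\phi)\ge B\,\mathbb Er=\mathcal L_B(\phi^0)$.

**Step 3: the case of equality.** If equality holds, then $\mathbf q$ is almost surely an eigenvector of $G$, and hence of $\Xi$. With $\eta=\xi/q$, this implies

$$\Big\langle\eta_1-\eta_2,\ \sum_jr_j\eta_j\Big\rangle=0 .$$

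By continuity, the identity holds for all tuples of points in the support of the law of $(r,\eta)$. Take two such points $(r,\eta)$ and $(r',\eta')$ with $r,r'>0$, and place them in positions 1 and 2. Fill the batch so that it has $k$ copies of the first and $B-k$ of the second. Since $B\ge3$, we obtain

$$k\,r\langle\eta-\eta',\eta\rangle+(B-k)\,r'\langle\eta-\eta',\eta'\rangle=0\qquad\text{for }k=1,2.$$

Both inner products must vanish, so $\eta=\eta'$. Hence $\xi=q\eta$ for a constant vector $\eta$. Then $\mathcal L_B(\phi)=B(1+|\eta|^2)\,\mathbb Er$, which forces $\eta=0$.

Now fix $\xi\ne0$. The function $s\mapsto\mathcal L_B(\phi^0+\sqrt s\,\xi)$ is the expected spread of $\mathbf q\mathbf q^\top+s\Xi$, so it is convex. At every $s>0$ it exceeds its value at $0$. It is therefore strictly increasing.

**Step 4: the quantitative bound.** If $B\ge4\kappa$, use four groups. Two vectors $z_{ij}$ with disjoint supports are orthonormal. By Lemma A.1, $\mathbb E\lambda_{\min}(G)\le\mathbb E\lambda$, where $\lambda$ is the smallest eigenvalue of the Gram matrix of two independent copies $\zeta,\zeta'$ drawn under $\nu\otimes\nu'$.

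Put $a=|\zeta|$ and $b=|\zeta'|$. Testing on $(b,\pm a)$ and using $2ab\le a^2+b^2$ gives

$$\lambda\le ab-|\langle\zeta,\zeta'\rangle|\le ab-\frac{\langle\zeta,\zeta'\rangle^2}{ab},$$

with the convention $0/0=0$. The last fraction has expectation $\|N\|^2$, where $N=\mathbb E[\zeta\zeta^\top/|\zeta|]$. This matrix has trace $\mathbb Ea$ and rank at most $d-1$, so $\|N\|^2\ge(\mathbb Ea)^2/(d-1)$. By (A.3),

$$\mathbb E\lambda\le\Big(1-\frac1{d-1}\Big)(\mathbb Ea)^2\le\Big(1-\frac1{d-1}\Big)\int|\xi|^2d\nu .$$

Subtracting this from (A.2) and using $f(r)\ge Q_-^2/Q_+^2$ completes the proof. ∎

### A.2 Proof of Corollary 4.1.1

Let $P=I-nn^\top$. Replacing $M$ by $(I-P)M+\tau PM$ preserves $Q$ and multiplies $\xi$ by $\tau$. Taking $\tau$ slightly below 1 proves (a).

For (b), the gradient in $M$ of a loss depending only on $Q$ has all its columns parallel to $w$, so $P$ annihilates it. Let $u_+$ and $u_-$ be the top and bottom unit eigenvectors of $G$ used to differentiate the penalty, with any choice at ties. Then

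$$\frac d{dt}\|PM\|^2=-4\alpha\,\mathbb E\big[u_+^\top\Xi u_+-u_-^\top\Xi u_-\big]\le-4\alpha\big(\mathcal L_B(\phi)-B\,\mathbb Er\big),$$

because $(u_+^\top\mathbf q)^2-(u_-^\top\mathbf q)^2\le|\mathbf q|^2$. Theorem 4.1 now gives $\int_0^\infty\mathbb E|\xi_t|^2dt<\infty$. Whenever $\operatorname{srank}_\delta(\phi)>1$,

$$(d-1)\,\mathbb E|\xi|^2\ge\Big(\sum_{i\ge2}\sigma_i\Big)^2>\delta^2\sigma_1^2\ge\frac{\delta^2Q_-^2}{|w|^2}.$$

The set of such times therefore has finite measure. ∎

### A.3 The Regularity Condition

For the uniform distributions of Section 4.1, $\rho(p)/p$ is nonincreasing. Applying (A.1) with $b(p)=5p^4$ gives $\kappa=5$.

If $\sup Q^4\le\kappa\inf Q^4$, then $\int_0^p\rho^4/\int_0^1\rho^4\ge p/(p+\kappa(1-p))$. This is at least $p^\kappa$, because $p^\kappa+\kappa p^{\kappa-1}(1-p)\le1$ by the binomial theorem.

Some condition is necessary. Let $|w|=1$ and let $Q$ be uniform on $\{0,1\}$. Let $\xi$ vanish when $Q=1$, and be uniform on the sphere of radius $B^{-1/2}$ in $w^\perp$ when $Q=0$. As $d\to\infty$, the spread of a batch with $k$ nonzero values tends to $k$ if $k\ne1$, and to $1-1/B$ if $k=1$. So $\mathcal L_B(\phi)\to B/2-2^{-B}$, slightly below $\mathcal L_B(\phi^0)=B/2$.

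## B Proofs for Section 4.2

**Notation and definitions.** Let $Z$ be a $B\times d$ standard Gaussian matrix. For $\Sigma\succeq0$, put $\ell=\ell_+-\ell_-$, where

$$\ell_+(\Sigma)=\mathbb E\,\lambda_{\max}(Z\Sigma Z^\top),\qquad \ell_-(\Sigma)=\mathbb E\min_{u\in\operatorname{range}Z,\ |u|=1}u^\top Z\Sigma Z^\top u .$$

The range of $Z$ almost surely has dimension $\min(B,d)$. So these are the expected values of $\sigma_{\max}^2$ and $\sigma^2_{\min}$ for $Z\Sigma^{1/2}$. The function $\ell_+$ is convex and $\ell_-$ is concave. Both are homogeneous of degree one and invariant under orthogonal conjugation. We have $F(W)=\ell(W^\top W)=\ell(WW^\top)$.

We use three published facts about a $p\times k$ standard Gaussian matrix with $p\ge k$.

- **(R1)** $\mathbb E\sigma_{\min}\ge\sqrt p-\sqrt k$ (Gordon's inequality; see Davidson & Szarek, 2001).
- **(R2)** If $p\to\infty$ and $k/p\to y\in(0,1)$, then $\sigma^2_{\min}/p\to(1-\sqrt y)^2$ almost surely (Silverstein, 1985).
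- **(R3)** In the same limit, multiply the first column by $\sqrt a$, where $a>1+\sqrt y$. Then $\sigma^2_{\max}/p\to a+ya/(a-1)$ almost surely (Baik & Silverstein, 2006).

Both limits also hold in mean, since $\sigma_{\max}/\sqrt p$ has bounded fourth moment.

**Lemma B.1.** *$F$ is $C^1$, and it is smooth at invertible $W$. Moreover, $0\le F(W)\le B\|W\|^2$ and $\|\nabla F(W)\|\le K\|W\|$ for a constant $K$.*

*Proof.* For fixed $W$, the nonzero singular values of $ZW^\top$ are almost surely distinct, since the relevant discriminant is a nonzero polynomial in $Z$. A squared singular value is smooth where that singular value is simple and positive. Where it vanishes, its gradient is zero, and nearby gradients tend to zero. Dominated convergence gives $F\in C^1$.

For invertible $W$, smoothness follows by differentiating the Gaussian density of $ZW^\top$. The bounds follow from $\sigma_{\max}\le\|\cdot\|$ and homogeneity. ∎

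**Lemma B.2 (Cost of spare variance).** *If $\Sigma_0,\Delta\succeq0$ and $\operatorname{rank}\Sigma_0\le A$, then*

$$\ell(\Sigma_0+\Delta)\ge\ell(\Sigma_0)+c\operatorname{tr}\Delta.$$

*Consequently, every orthogonal projector $P$ of rank at least $d-A$ satisfies*

$$\langle\nabla F(W),PW\rangle\ge2c\,\|PW\|^2.\tag{B.1}$$

*Proof.* The matrix $Z(\Sigma_0+\Delta)^{1/2}$ has the law of $Z\Sigma_0^{1/2}+Z'\Delta^{1/2}$, where $Z'$ is an independent copy of $Z$. Given $Z$, the Gram matrix of the latter has mean $Z\Sigma_0Z^\top+(\operatorname{tr}\Delta)I$. By Jensen's inequality, $\ell_+(\Sigma_0+\Delta)\ge\ell_+(\Sigma_0)+\operatorname{tr}\Delta$.

For $\ell_-$, rotate so that $\Sigma_0$ is supported on the first $A$ coordinates, and split $Z=[Z_0\ Y]$ accordingly. Let $\Delta'$ be the lower right $(d-A)\times(d-A)$ block of $\Delta$, and let $\Pi$ project onto $(\operatorname{range}Z_0)^\perp$. For $u\in\operatorname{range}(\Pi Y)\subset\operatorname{range}Z$,

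$$u^\top Z(\Sigma_0+\Delta)Z^\top u=u^\top(\Pi Y)\Delta'(\Pi Y)^\top u .$$

In an orthonormal basis of $(\operatorname{range}Z_0)^\perp$, the matrix $\Pi Y$ has the law of $\Gamma$. So $\ell_-(\Sigma_0+\Delta)\le\tilde\ell_-(\Delta')$, where $\tilde\ell_-$ is defined like $\ell_-$ with $\Gamma$ in place of $Z$. Averaging $\Delta'$ over orthogonal conjugations and using concavity gives

$$\tilde\ell_-(\Delta')\le\frac{\operatorname{tr}\Delta'}{d-A}\,\mathbb E\sigma^2_{\min}(\Gamma)\le(1-c)\operatorname{tr}\Delta .$$

Since $\ell_-(\Sigma_0)=0$, the first claim follows.

For the second, the function

$$\chi(s)=F\big((I-P)W+\sqrt s\,PW\big)=\ell\big(W^\top(I-P)W+sW^\top PW\big)$$

is convex. Hence $\frac12\langle\nabla F(W),PW\rangle=\chi'(1)\ge\chi(1)-\chi(0)\ge c\|PW\|^2$. ∎

### B.1 Proofs of Proposition 4.1 and Theorem 4.2: The Critical Batch Size

**Proof of Proposition 4.1.** For $B\le d$, the matrix $\Gamma\Gamma^\top$ has $B-A\ge2$ eigenvalues. They are almost surely distinct, and their average has expectation $d-A$. So $c>0$.

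For $B\ge d$, adding a row almost surely strictly increases $\lambda_{\min}(\Gamma^\top\Gamma)$, so $c$ is strictly decreasing in $B$. By (R1), $c\le0$ once $B-A\ge4(d-A)$. By (R2), $c\to1-(\sqrt\beta-1)^2$ when $B/d\to\beta>1$. This limit changes sign at $\beta=4$. ∎

**Proof of Theorem 4.2.** Let $P=I-nn^\top$. The constraint fixes $(I-P)W$, and Lemma B.2 gives $F(W)\ge F((I-P)W)+c\|PW\|^2$. This proves (a).

For (b), normalize so that $n=e_1$ and $|v|=|w|$. The feasible covariances $WW^\top$ are then exactly the $\Sigma\succeq0$ with $\Sigma_{11}=1$. Averaging $\Sigma$ over orthogonal maps that fix $e_1$ does not increase $\ell$. The minimum value is therefore that of the convex function

$$\psi(\theta)=\ell(\operatorname{diag}(1,\theta,\dots,\theta)),\qquad\theta\ge0 .$$

It is attained, because $\psi(\theta)/\theta\to\ell(P)>0$ as $\theta\to\infty$.

Write $Z=[z\ Y]$, and consider $zz^\top+\theta YY^\top$ on $\operatorname{range}Z$. At $\theta=0$, its largest eigenvalue has derivative $|Y^\top z|^2/|z|^2$, whose mean is $d-1$. The right derivative of its smallest eigenvalue is the minimum of $|Y^\top u|^2$ over unit vectors $u\in\operatorname{range}Z\cap z^\perp$. This has the law of $\sigma^2_{\min}(\Gamma)$. The difference quotients are bounded by $\|Y\|^2$, so $\psi'(0^+)=(d-1)c<0$. Thus $\psi$ has a minimizer $\theta^*>0$, and the corresponding $\Sigma^*$ is positive definite.

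Let $\Sigma$ be any minimizer. The midpoint of $\Sigma$ and $\Sigma^*$ is also one. So the convexity inequality for $\lambda_{\max}$ is tight for almost every $Z$, and by continuity for every $Z$. This means that $Z\Sigma Z^\top$ and $Z\Sigma^*Z^\top$ always share a top eigenvector.

Take $Z$ with rows $z_1,z_2,0,\dots,0$, where $z_1\neq0$, $z_1^\top\Sigma^*z_2=0$ and $z_2$ is small. The shared eigenvector must be $e_1$, so $z_1^\top\Sigma z_2=0$. Hence $\Sigma z_1$ is parallel to $\Sigma^*z_1$ for all $z_1$. So $\Sigma$ is a multiple of $\Sigma^*$, and the constraint gives $\Sigma=\Sigma^*$.

Finally, let $y=1/\beta<1/4$ and $0<\theta<1/(1+\sqrt y)$. The smallest eigenvalue considered above lies between $\theta\sigma^2_{\min}(Z)$ and $\theta\sigma^2_{\min}(\Gamma)$. By (R2), and (R3) with $a=1/\theta$,

$$\frac{\psi(\theta)}B\to1+\frac{y\theta}{1-\theta}-\theta(1-\sqrt y)^2 .$$

The limit is strictly convex, with its minimum at the interior point $1-\sqrt y/(1-\sqrt y)=(\sqrt\beta-2)/(\sqrt\beta-1)$. Since each $\psi$ is convex, $\theta^*$ converges to this point. The features have $d-1$ equal singular values, each comparable to the remaining one, so $\operatorname{srank}_\delta/d\to1-\delta$. ∎

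### B.2 Proofs of Proposition 4.2 and Theorem 4.3: Collapse During Training

Put $S=W_LW_L^\top$, with eigenvalues $s_1\ge\dots\ge s_d$, and $C=S-HH^\top$. By (1), the matrices $W_{j+1}^\top W_{j+1}$ and $W_jW_j^\top$ have equal derivatives, so the layers stay balanced. Hence $WW^\top=S^L$, $\sigma_i^2=s_i^L$ and $\|W_j\|^2_{\rm op}=s_1$. The terms containing $g$ cancel in $\dot C$, leaving

$$\dot C=-\alpha\big(\nabla F\,W^\top+W\,\nabla F^\top\big).\tag{B.2}$$

By Euler's identity for homogeneous functions, $\operatorname{tr}\dot C=-4\alpha F$.

**Proof of Proposition 4.2.** Here $S=I+HH^\top$. So all $\sigma_i\ge1$, and at most $A$ of them exceed 1. Also

$$\sum_i(\sigma_i-1)^2\le\sum_i(s_i^L-1)\le L\sum_is_i^L(s_i-1)=L\operatorname{tr}(S^LHH^\top)=L\|V\|^2 .$$

Thus $X=\sum_i(\sigma_i-1)\le\sqrt{AL}\,\|V\|$. The effective rank $k$ satisfies $k+X\ge(1-\delta)(d+X)$, which gives the claim. ∎

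**Proof of Theorem 4.3(a).** Let $U_m$ be the sum of the top $m$ eigenvalues of $C$. It is the maximum of $\operatorname{tr}(PC)$ over orthogonal projectors of rank $m$, and it is locally Lipschitz in time. At almost every time, $\dot U_m=\operatorname{tr}(P\dot C)$ for any maximizing $P$. For $m\ge d-A$, (B.1) and (B.2) give

$$\dot U_m\le-4\alpha c\,\|PW\|^2 .\tag{B.3}$$

*The small singular values decay.* Write $U=U_{d-A}$. Since $HH^\top$ has rank at most $A$, Weyl's inequality gives $\lambda_i(C)\ge s_{i+A}\ge0$ for $i\le d-A$. Therefore $U\ge\lambda_1(C)\ge s_{A+1}$. For any projector $P$ of rank $m$, Jensen's inequality in an eigenbasis of $S$ gives

$$\|PW\|^2=\operatorname{tr}(PS^L)\ge m^{1-L}\big(\operatorname{tr}PS\big)^L.\tag{B.4}$$

Since $S\succeq C$, we obtain $\dot U\le-4\alpha c\,(d-A)^{1-L}U^L$. Hence $U$ is nonincreasing, and

$$\sigma^2_{A+1}\le U^L\le\begin{cases}Ke^{-4c\alpha t},&L=1,\\ K(1+\alpha t)^{-L/(L-1)},&L\ge2.\end{cases}\tag{B.5}$$

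*The largest decays more slowly.* Let $e$ be a top unit eigenvector of $S$. Then

$$Q_+^2\ge\operatorname{tr}(S^LHH^\top)\ge s_1^L\,e^\top(S-C)e\ge s_1^L(s_1-U).$$

It follows that $s_1\le\bar s:=U(0)+Q_+^{2/(L+1)}$. So $F\le Bd\,\bar s^L$, and

$$\|H\|^2=\operatorname{tr}S-\operatorname{tr}C(0)+4\alpha\int_0^tF\le K(1+\alpha t).\tag{B.6}$$

Combining (B.5) and (B.6) with $\sigma_1\ge\|V\|/\|H\|$ gives the stated bound. Finally, $\operatorname{srank}_\delta\le A$ as soon as $d\,\sigma_{A+1}\le\delta\sigma_1$. ∎

**Proof of Theorem 4.3(b).** While $W$ is invertible, the solution is unique by Lemma B.1. It is therefore invariant under conjugation by orthogonal maps that fix $e_1$. So $H$ is parallel to $e_1$, $S=\operatorname{diag}(a,b,\dots,b)$, and $F=a^L\psi(\theta)$ with $\theta=(b/a)^L$. By (B.2),

$$(d-1)\dot b=-4\alpha\,b^L\psi'(\theta),\qquad \dot C_{11}=-4\alpha F-(d-1)\dot b .$$

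We also have $\|V\|^2=a^L(a-C_{11})$.

Let $\theta_0=\min(1,\theta^*)$, and suppose $\theta(t)<\theta_0$. Let $t_0$ be the last earlier time at which $\theta=\theta_0$. On $[t_0,t]$ we have $\psi'(\theta)\le0$, so $b$ does not decrease and $C_{11}$ does not increase. Since $\theta$ has fallen, $a(t)>a(t_0)$, and so $a-C_{11}$ has increased. Therefore

$$\frac{a(t)^L}{a(t_0)^L}\le\frac{\|V(t)\|^2}{\|V(t_0)\|^2}\le\frac{Q_+^2}{Q_-^2},$$

which gives $\theta(t)\ge\theta_0Q_-^2/Q_+^2$. This bound and $\|V\|\ge Q_-$ keep $W$ invertible at all finite times. ∎

The hypotheses of (b) hold, for example, for regression onto the fixed target $V(0)=e_1$ with $2\alpha F(I)<1$. The penalized loss decreases, so $\|V(t)-e_1\|^2\le2\alpha F(I)$.

### B.3 Proof of Theorem 4.4: Convergence of Penalized FQI

Put $D=\|V^*\|$, $\varrho=\sigma_A(V^*)\le D$ and $Q_+=5D$. We work up to the first time at which $\|V\|=Q_+$, and will show that this time is infinite. Until then the estimates of Appendix B.2 apply, so the parameters cannot blow up. In particular $s_1\le\bar s$, and $\|\dot C\|\le K_0\alpha$ for a constant $K_0$. The constants $K_0$, $K$ and $b$ below do not depend on $T$, $k$ or $\alpha\le1$.

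**Progress within an iteration.** Within one iteration, $J=\frac12\|g\|^2+\alpha F$ satisfies $\dot J=-\|\dot H\|^2-\sum_j\|\dot W_j\|^2$. We bound this derivative in two situations.

1. Suppose $K_0\alpha t\le\frac12$. Then $S\succeq C\succeq\frac12I$, so $\|\dot H\|^2\ge2^{-L}\|g\|^2$.
2. Suppose $\|V-V^*\|\le\varrho/2$. Since $V=W_1^\top(W_{>1}^\top H)$, we have $\sigma_A(W_{>1}^\top H)\ge\varrho/(2\sqrt{\bar s})$. By (1), $\|\dot W_1\|^2\ge\frac{\varrho^2}{8\bar s}\|g\|^2-K\alpha^2\|W\|^2$.

In either situation, $\dot J\le-2bJ+K\alpha\|W\|^2$ for a constant $b>0$.

Let $E_k=\|V(kT)-V^*\|$, and let $\varepsilon_k=K\sqrt\alpha\,\sup\|W\|$, with the supremum over iteration $k$ and $K$ sufficiently large. The target of this iteration is within $\gamma E_k$ of $V^*$, so $\|g(kT)\|\le2E_k$. Since $J$ is nonincreasing,

$$\|V(t)-V^*\|\le3E_k+\varepsilon_k\qquad\text{throughout iteration }k.\tag{B.7}$$

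If one of the two situations holds throughout the iteration, then also

$$E_{k+1}\le\gamma'E_k+\varepsilon_k,\qquad\text{where }\gamma'=\gamma+2e^{-bT}.\tag{B.8}$$

**Induction over iterations.** Take $T$ large enough that $\gamma'<1$, and choose $k_0$ with $3\gamma'^{k_0}D\le\varrho/4$. Since $\|W\|$ is bounded, we can choose $\alpha_0\le1$ so that $K_0\alpha_0k_0T\le\frac12$ and every $\varepsilon_k\le(1-\gamma')\varrho/16$. We claim that $E_k\le\gamma'^kD+\varrho/16$ for all $k$.

The claim holds for $k=0$. If it holds for $k$, then (B.7) gives $\|V(t)-V^*\|\le3\gamma'^kD+\varrho/4$ during iteration $k$. So $\|V\|$ stays strictly below $Q_+$. Moreover, situation 1 holds if $k<k_0$, and situation 2 holds if $k\ge k_0$. Now (B.8) gives the claim for $k+1$.

In particular, $\sigma_A(V(t))\ge\varrho/2$ for $t\ge k_0T$. The statements about rank follow from Proposition 4.2 and Theorem 4.3(a).

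**Exact convergence.** By (B.7) and (B.8), it suffices to show that $\varepsilon_k\to0$. This is trivial for $\alpha=0$. For $\alpha>0$ we show that $W\to0$.

A projector $P$ of rank $d-A+1$ satisfies $\|PW\|\ge\sigma_A(W)\ge\sigma_A(V)/\|H\|$. By (B.6), the square of the right side has infinite integral over time. So (B.3) gives $U_{d-A+1}\to-\infty$. Since $U\ge0$ and $C\succeq-HH^\top$, we have $U_{d-A+1}\ge-\sigma_A(H)^2$. Hence $\sigma_A(H)\to\infty$.

Let $\Pi$ project onto the range of $H$. Then $\|\Pi W\|\le\|V\|/\sigma_A(H)\to0$, so $\operatorname{tr}(\Pi S)\to0$ by (B.4). Also $\operatorname{tr}((I-\Pi)S)=\operatorname{tr}((I-\Pi)C)\le U\to0$. Thus $S\to0$ and $W\to0$, and therefore $V(t)\to V^*$. ∎
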